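# Exact Speed Limits for High-Order Passive Complementary Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A passive complementary filter propagates its estimate of an inertial vector with the gyro and corrects it through a linear compensator. We ask how fast the body may rotate when the compensator realizes an all-pole low-pass response $H$ of order $n\ge3$, with noise-free measurements. Suppose that $|H(j\nu)|^{-2}$ has nonnegative coefficients, as it does for the Butterworth, Bessel and binomial designs. Then steady spin is the worst of all motions, and the exact speed limit is $\nu_1/(1+|H(j\nu_1)|)$, where $\nu_1$ is the first phase crossover frequency. This covers every design whose poles have damping ratio at least $1/\sqrt2$, and that threshold is sharp. If damping down to a fixed $\zeta\in(0,1/\sqrt2)$ is allowed, the infimum of the ratio of the true limit to the steady-spin limit has exact order $n(2\zeta\sqrt{1-\zeta^2})^{n/4}$. For arbitrary Hurwitz gains, one polynomial inequality decides whether steady spin is the worst motion. In the nonnegative-coefficient class, a gyro-bias estimator converges globally under every speed bound below the limit. With two vectors and common gains, no bias estimator is exponentially stable at the limit.

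## I. Introduction

Complementary filters combine gyro and vector measurements at low computational cost, and they are a standard tool for attitude estimation. Direct and passive filters on $SO(3)$ were analysed in [2], and extended to more general gains in [3] and to scalar measurements in [4]. In [5] the measured vectors are filtered first and the attitude is computed afterwards. Benziane, El Hadri, Seba, Benallegue and Chitour [1] followed that order of operations. They derived the compensator that realizes a prescribed all-pole low-pass response of order $n$, and placed it in a direct and in a passive block diagram.

The passive filter whose convergence is proved in [1] differs from the passive diagram in one respect. The compensator output is replaced by a combination of compensator states obtained from a Lyapunov equation. This makes the compensator positive real, so the response at rest has relative degree two for every $n\ge2$. The higher-order Lie group filters of Zlotnik and Forbes [6] also assume a strictly positive real compensator, with optional feedthrough. Neither result covers the passive diagram with its intended roll-off of order $n\ge3$. That filter is stable at rest, but rotation can destabilize it. We ask for the largest safe angular speed and for the most dangerous motion.

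This is an absolute stability problem with a time-varying skew-symmetric gain. Constant multipliers and the Kalman–Yakubovich–Popov (KYP) lemma give a standard sufficient condition [7], [8]. Multiplier tests need not be exact. For example, the O'Shea–Zames–Falb test becomes exact once the signal dimension may be enlarged [9], but it can fail for stable systems [10]. Here the signal dimension is fixed at three. To our knowledge, no exact speed limit has been published for these filters.

The first contribution is a necessary and sufficient condition for steady spin to be the worst motion (Proposition 1). Its proof perturbs a steady regime by a small oscillation, in the spirit of the frequency test of periodic optimal control [11]. The second and main contribution is that this condition holds, in every order, on a class containing the Butterworth, Bessel and binomial designs (Theorem 1). The third is the sharp damping threshold $1/\sqrt2$, with matching bounds on the loss below it (Theorem 2). Finally, for the class of Theorem 1, an unknown gyro bias can be estimated without lowering the limit (Theorem 3).

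## II. Preliminaries

### A. Notation and gain sets

Throughout, $n\ge3$, $j^2=-1$ and $S(a)b=a\times b$. We often identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$ and call the complex component *horizontal*. Divided differences are written $f[a,b]=(f(b)-f(a))/(b-a)$, with $f[a,a]=f'(a)$.

For $\gamma\in\mathbb R^n$, let
$$P_\gamma(s)=s^n+\sum_{k=1}^n\gamma_ks^{n-k},\qquad Q_\gamma(s)=\frac{P_\gamma(s)-\gamma_n}{s}.$$
As in [1], $\mathcal H_n$ is the set of gains for which $P_\gamma$ is Hurwitz, and $\overline{\mathcal H}_n$ is the subset on which $Q_\gamma$ is also Hurwitz. The *damping ratio* of a root $a$ is $-\operatorname{Re}a/|a|$. We introduce
$$\mathcal M_n=\{\gamma\in\mathcal H_n:\ |P_\gamma(j\nu)|^2\text{ has nonnegative coefficients as a polynomial in }\nu^2\}.$$

For $\gamma\in\mathcal H_n$, set
$$p=\frac{P_\gamma}{\gamma_n},\qquad q=\frac{Q_\gamma}{\gamma_n}=\frac{p-1}{s},\qquad H=\frac1p,\qquad G=\frac qp=\frac{1-H}{s}.$$
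With $y=\nu^2$, define real polynomials $U,V$, the gain $\rho$ and the continuous phase lag $\phi$, with $\phi(0)=0$, by
$$p(j\nu)=U(y)+j\nu V(y),\qquad H(j\nu)=\rho(\nu)e^{-j\phi(\nu)}.$$
Then
$$\operatorname{Re}G(j\nu)=\frac{V(y)}{|p(j\nu)|^2}=\frac{\rho\sin\phi}{\nu},\qquad |G(j\nu)|^2=\frac{1-2\rho\cos\phi+\rho^2}{\nu^2}.\tag{1}$$

The next lemma is proved in the Appendix. Its first part is a form of the Hermite–Biehler theorem.

**Lemma 1.** *(a) Let $\gamma\in\mathcal H_n$ and $d=\lfloor(n-1)/2\rfloor$. Then $\phi'>0$, and there are crossover frequencies $0<\nu_1<\dots<\nu_d$ with $\phi(\nu_k)=k\pi$. With $y_k=\nu_k^2$,*
$$V(y)=V(0)\prod_{k=1}^d\Big(1-\frac y{y_k}\Big),\qquad \frac{U(y)}{yV(y)}=\beta+\frac1{V(0)y}-\sum_{k=1}^d\frac{w_k}{y_k-y},\tag{2}$$
*where $V(0)>0$, $\beta\in\mathbb R$ and $w_k>0$.*

*(b) One has $\mathcal M_n\subset\overline{\mathcal H}_n$. The set $\mathcal M_n$ contains the Butterworth and Bessel gains, and every $\gamma\in\mathcal H_n$ whose roots all have damping ratio at least $1/\sqrt2$.*

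### B. Kinematics and assumptions

The attitude satisfies $\dot R=RS(\omega)$. Constant inertial vectors $r_1,\dots,r_m$ are measured in the body frame as $b_i=R^Tr_i$, and the gyro returns $\omega_m$. Thus
$$\dot b_i=-S(\omega)b_i,\qquad \omega_m=\omega+\eta.$$

**Assumption 1.** The angular velocity is measurable, and $|\omega(t)|\le\Omega$ for all $t$.

**Assumption 2.** The bias $\eta$ is constant, and two of the $r_i$ are linearly independent.

Until Section V we take $\eta=0$ and consider a single vector $b$.

### C. The passive filter and its two speed limits

The passive diagram of [1], with compensator $\gamma_n/Q_\gamma(s)$, is
$$\dot{\hat b}=-S(\omega)\hat b+x,\qquad Q_\gamma\Big(\frac d{dt}\Big)x=\gamma_n(b-\hat b).\tag{3}$$
At rest, its transfer function from $b$ to $\hat b$ is $H$. The error $\tilde b=b-\hat b$ obeys $\dot{\tilde b}=-x-S(\omega)\tilde b$. Stacking $z=(\tilde b,x,\dot x,\dots,x^{(n-2)})$ gives
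$$\dot z=(A\otimes I_3)z+(B\otimes I_3)u,\qquad \tilde b=(B^T\otimes I_3)z,\qquad u=-S(\omega)\tilde b.\tag{4}$$
Here $B=(1,0,\dots,0)^T$, the matrix $A$ has characteristic polynomial $P_\gamma$, and $B^T(sI-A)^{-1}B=G(s)$.

The *speed limit* $\Omega_*(\gamma)$ is the supremum of those $\Omega$ for which all solutions of (4) tend to zero under Assumption 1. The *steady-spin limit* $\Omega_s(\gamma)$ is defined in the same way with constant $\omega$ only. Clearly $\Omega_*\le\Omega_s$. We say that *steady spin is the worst motion* when equality holds.

## III. Speed Limit of High-Order Passive Filters

### A. Steady spin and two tests

Let $\gamma\in\mathcal H_n$. After a rotation of axes, a constant angular velocity is $\omega=(0,0,\varpi)$. The vertical part of (4) then has characteristic polynomial $P_\gamma$. The horizontal part has the monic characteristic polynomial $P_\gamma+j\varpi Q_\gamma$, which vanishes at $j\nu$ exactly when $1+j\varpi G(j\nu)=0$. By (1), (2) and continuity of the roots,
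$$\Omega_s=\min_{1\le k\le d}\frac1{|G(j\nu_k)|}\ \le\ \Omega_1:=\frac{\nu_1}{1+\rho(\nu_1)}.\tag{5}$$

Choose $\nu_0\in\{\pm\nu_k\}$ with $G(j\nu_0)=j/\Omega_s$, and let $g_0$ be the derivative of $\nu\mapsto G(j\nu)$ at $\nu_0$. The zeros of $V$ are simple, so
$$\operatorname{Re}g_0\ne0.\tag{6}$$
At $\varpi=\Omega_s$, the root $j\nu_0$ moves with velocity $ds/d\varpi=1/(\Omega_s^2g_0)$. It therefore crosses the imaginary axis, and every steady spin slightly faster than $\Omega_s$ admits exponentially growing errors.

To treat time-varying motions, define
$$\Psi_{\lambda,\Omega}(\nu)=1+2\lambda\operatorname{Re}G(j\nu)-\Omega^2|G(j\nu)|^2.$$
The first part of the next lemma is the usual constant-multiplier test [7].

**Lemma 2.** *(a) Suppose $\Psi_{\lambda,\Omega_0}\ge0$ on $\mathbb R$. For each $0\le\Omega<\Omega_0$ there is $X=X^T\succ0$ such that*
$$\begin{pmatrix}A^TX+XA+\Omega^2BB^T&XB-\lambda B\\ B^TX-\lambda B^T&-1\end{pmatrix}\prec0.\tag{7}$$
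*There is then $\delta>0$ such that, under Assumption 1, the solutions of (4) satisfy*
$$\frac d{dt}\,z^T(X\otimes I_3)z\le-\delta|z|^2.\tag{8}$$
*In particular, $\Omega_*\ge\Omega_0$.*

*(b) Let $u:\mathbb R\to\mathbb R^3$ be bounded and continuous, and let $\tilde b$ be its steady-state response through $G$. If $\inf|\tilde b|>0$, $u^T\tilde b\equiv0$ and $|u|\equiv\Omega|\tilde b|$, then $\Omega_*\le\Omega$.*

*Proof.* (a) We use the strict KYP lemma [8], which reads as follows for Hurwitz $A$ and real symmetric $\Theta$. If the Hermitian form of $\Theta$ is negative at $((j\nu I-A)^{-1}B,1)$ for all $\nu\in\mathbb R\cup\{\infty\}$, then some real symmetric $X$ satisfies
$$\Theta+\begin{pmatrix}A^TX+XA&XB\\B^TX&0\end{pmatrix}\prec0.$$
For the matrix $\Theta$ occurring in (7), the form equals $-\Psi_{\lambda,\Omega}(\nu)$. Now $\Psi_{\lambda,\Omega}=\Psi_{\lambda,\Omega_0}+(\Omega_0^2-\Omega^2)|G|^2$ is positive where $G\neq0$. It equals one where $G=0$, including at infinity. This gives (7), and the upper left block gives $X\succ0$ because $A$ is Hurwitz.

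Apply (7) to each of the three spatial coordinates and add. The left side of (8) is then at most
$$-\delta|z|^2+|u|^2+2\lambda u^T\tilde b-\Omega^2|\tilde b|^2.$$
Since $u^T\tilde b=0$ and $|u|\le\Omega|\tilde b|$, (8) follows.

(b) Put $\omega=(u\times\tilde b)/|\tilde b|^2$. Then $|\omega|=\Omega$ and $-S(\omega)\tilde b=u$. The steady state is therefore a solution of (4) that does not tend to zero. ∎

### B. When steady spin is the worst motion

A critical steady spin only involves the horizontal plane. If the multiplier test fails at some frequency, we can excite that frequency along the spin axis and obtain a slower motion under which the error persists.

**Proposition 1.** *Let $\gamma\in\mathcal H_n$. Then $\Omega_*=\Omega_s$ if and only if $\Psi_{\lambda,\Omega_s}\ge0$ on $\mathbb R$, where $\lambda$ is the unique real number with $\Psi'_{\lambda,\Omega_s}(\nu_0)=0$.*

*Proof.* The number $\lambda$ exists and is unique by (6). Sufficiency is Lemma 2(a).

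For necessity, write $\Psi=\Psi_{\lambda,\Omega_s}$, so that $\Psi(\nu_0)=\Psi'(\nu_0)=0$. Suppose $\Psi(\mu)<0$ for some $\mu$. Since $\Psi$ is even and continuous, we may choose $\mu>0$ so that also
$$1+j\Omega_sG(j\nu_0+2jk\mu)\ne0\qquad(k\in\mathbb Z\setminus\{0\}).\tag{9}$$
Indeed, (9) excludes only countably many values of $\mu$.

Let $\mathcal W$ be the Banach algebra of functions $v(t)=\sum_{k\in\mathbb Z}v_ke^{2jk\mu t}$, with norm $\sum|v_k|$. Let $G_\nu$ be the operator that multiplies $v_k$ by $G(j\nu+2jk\mu)$. It depends smoothly on $\nu$, because each derivative of $G$ is bounded on the imaginary axis. Set
$$f(t)=\sqrt2\cos\mu t,\qquad g(t)=\sqrt2\operatorname{Re}\big(G(j\mu)e^{j\mu t}\big).$$
For $v\in\mathcal W$ with $v_0=1$ and for $\varepsilon\ge0$, consider the input and its steady-state response
$$u=(e^{j\nu t}v,\ \sqrt\varepsilon f),\qquad \tilde b=(e^{j\nu t}G_\nu v,\ \sqrt\varepsilon g).$$
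The function $|u|^2-\Omega^2|\tilde b|^2+2j\Omega\,u^T\tilde b$ equals
$$F(v,\nu,\Omega,\varepsilon)=(v+j\Omega G_\nu v)\,\overline{(v-j\Omega G_\nu v)}+\varepsilon(f+j\Omega g)^2\in\mathcal W.$$

This formula defines a smooth map of real Banach spaces, for $\varepsilon$ of either sign. At $(1,\nu_0,\Omega_s,0)$, the two factors of the product are $0$ and $2$. Hence $F$ vanishes there, and its derivative with respect to $(v,\nu,\Omega)$ is
$$(\Delta v,\Delta\nu,\Delta\Omega)\mapsto2\Big[(1+j\Omega_sG_{\nu_0})\Delta v+j\Omega_sg_0\,\Delta\nu-\frac{\Delta\Omega}{\Omega_s}\Big],\qquad(\Delta v)_0=0.$$
The first term is an isomorphism of the space of zero-mean functions, since its multipliers are nonzero by (9) and tend to one. By (6), the other two terms map $\mathbb R^2$ bijectively onto the complex constants.

The implicit function theorem now gives solutions of $F=0$ with $v=1+O(\varepsilon)$, $\nu=\nu_0+O(\varepsilon)$ and $\Omega=\Omega_s+O(\varepsilon)$. For small $\varepsilon>0$ they satisfy the hypotheses of Lemma 2(b), so $\Omega_*\le\Omega$.

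It remains to compare $\Omega$ with $\Omega_s$. Let brackets denote the mean over a period. Parseval's identity gives
$$
\begin{aligned}
(\Omega^2-\Omega_s^2)\langle|\tilde b|^2\rangle&=\big\langle|u|^2+2\lambda u^T\tilde b-\Omega_s^2|\tilde b|^2\big\rangle\\
&=\Psi(\nu)+\sum_{k\ne0}|v_k|^2\Psi(\nu+2k\mu)+\varepsilon\Psi(\mu)\\
&=\varepsilon\Psi(\mu)+O(\varepsilon^2).
\end{aligned}
$$
This is negative for small $\varepsilon>0$. Thus $\Omega_*\le\Omega<\Omega_s$. ∎

### C. The exact limit on $\mathcal M_n$

On $\mathcal M_n$, the frequency inequality follows from the monotonicity of a rational function built from the gain and the phase.

**Theorem 1.** *For every $n\ge3$ and every $\gamma\in\mathcal M_n$,*
$$\Omega_*=\Omega_s=\frac{\nu_1}{1+|H(j\nu_1)|}.\tag{10}$$
*For each smaller $\Omega$, system (4) is uniformly exponentially stable under Assumption 1, with one quadratic Lyapunov function for all motions.*

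*Proof.* By (5) and Lemma 2(a), it suffices to find $\lambda$ with $\Psi_{\lambda,\Omega_1}\ge0$. Write
$$|p(j\nu)|^2=1+yL(y),\qquad W(y)=\frac{1-U(y)}y,\qquad M=-U(y_1)=\frac1{\rho(\nu_1)}.$$
The polynomial $L$ has nonnegative coefficients, so $\rho$ is nonincreasing on $[0,\infty)$. Since $|q(j\nu)|^2=L+2W$,
$$|p|^2\Psi_{\lambda,\Omega_1}=K+2\lambda V,\qquad K:=|p|^2-\Omega_1^2|q|^2=1+(y-\Omega_1^2)L-2\Omega_1^2W.\tag{11}$$
The definition of $\Omega_1$ gives $K(y_1)=0$. Hence $\Lambda=-K/V$ is continuous on $[0,y_2)$, where we put $y_2=\infty$ if $d=1$.

*Step 1: $\Lambda$ is nondecreasing on $[0,y_2)$.* By (2),
$$h(y):=\frac{y_1-y}{V(y)}=\frac{y_1}{V(0)}\prod_{k\ge2}\Big(1-\frac y{y_k}\Big)^{-1}.$$
On $[0,y_2)$ this is a power series with nonnegative coefficients, so $h$ is positive, nondecreasing and convex there. Writing $-K(y)=K(y_1)-K(y)$, we obtain
$$\Lambda(y)=h(y)\Big(L(y)+(y_1-\Omega_1^2)L[y,y_1]\Big)+2\Omega_1^2\,\frac{W(y)-W(y_1)}{V(y)}.\tag{12}$$
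Since $\Omega_1^2<y_1$, the first term is a product of nonnegative nondecreasing functions.

For the second term, $W(y_1)=(1+M)/y_1$ gives
$$\frac{W(y)-W(y_1)}{V(y)}=\frac{h(y)}{y_1y}-\frac{Mh(y)}{y_1(y_1-y)}-\frac{U(y)}{yV(y)}.$$
Substitute the expansion (2), in which
$$\frac1{V(0)}=\frac{h(0)}{y_1},\qquad w_1=\frac{U(y_1)}{y_1V'(y_1)}=\frac{Mh(y_1)}{y_1}.$$
The poles at $0$ and $y_1$ combine into divided differences:
$$\frac{W(y)-W(y_1)}{V(y)}=\frac{h[0,y]+M\,h[y,y_1]}{y_1}-\beta+\sum_{k\ge2}\frac{w_k}{y_k-y}.\tag{13}$$
This is nondecreasing on $[0,y_2)$, because $h$ is convex and $w_k>0$.

*Step 2: frequencies below the second crossover.* Choose $2\lambda=\Lambda(y_1)$. Then
$$K+2\lambda V=V(y)\big(\Lambda(y_1)-\Lambda(y)\big)\ge0\qquad(0\le y<y_2),$$
since both factors are nonnegative before $y_1$ and nonpositive after it. If $d=1$, the proof is complete.

*Step 3: the remaining frequencies.* For $\nu\ge\nu_1$ we have $|G(j\nu)|\le(1+\rho)/\nu\le1/\Omega_1$, that is, $K\ge0$. In particular $\Lambda\ge0$ on $(y_1,y_2)$, so $\lambda\ge0$. By (11), the inequality therefore holds at every $\nu\ge\nu_2$ with $\sin\phi(\nu)\ge0$.

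Now let $\nu>\nu_2$ with $\sin\phi(\nu)<0$. There is $\nu'\in(\nu_1,\nu_2)$ with $\phi(\nu')\equiv\phi(\nu)$ modulo $2\pi$. By (1),
$$\frac\nu\rho\,\Psi_{\lambda,\Omega_1}=2\lambda\sin\phi+\frac\nu\rho-\frac{\Omega_1^2(1-2\rho\cos\phi+\rho^2)}{\nu\rho}.$$
Regard the right side as a function of independent variables $\nu>\Omega_1$ and $\rho>0$, with $\phi$ fixed. It increases with $\nu$. Its derivative in $\rho$ is
$$-\frac{\nu^2-\Omega_1^2}{\nu\rho^2}-\frac{\Omega_1^2}{\nu}<0.$$
Since $\nu>\nu'$ and $\rho(\nu)\le\rho(\nu')$, its value at $\nu$ is at least its value at $\nu'$. The latter is nonnegative by Step 2. ∎

**Remark 1.** The multiplier to use in (7) is determined by $\Psi'_{\lambda,\Omega_1}(\nu_1)=0$. It is
$$\lambda=\frac{1-\Omega_1\rho'(\nu_1)}{\rho(\nu_1)\phi'(\nu_1)}.\tag{14}$$

## IV. The Damping Threshold

For $0<\zeta\le1$, let $E_n(\zeta)$ be the infimum of $\Omega_*/\Omega_s$ over all $\gamma\in\overline{\mathcal H}_n$ such that every root of $P_\gamma$ has damping ratio at least $\zeta$. For $\zeta<1/\sqrt2$, put
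$$\kappa=2\zeta\sqrt{1-\zeta^2}<1.$$
This is the minimum of $|1-\nu^2+2j\zeta\nu|$, attained at $\nu=\sqrt{1-2\zeta^2}$.

The symbols $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\zeta$. A change of time unit preserves the damping ratios and the quotient $\Omega_*/\Omega_s$. The following estimates are proved in the Appendix.

**Lemma 3.** *Let $0<\zeta<1/\sqrt2$. Suppose that all roots of $p$ have damping ratio at least $\zeta$, and that $\nu_1=1$. Put $M=1/\rho(1)$ and $\sigma=\phi'(1)$.*

*(a) For $0\le\mu\le\nu$, one has $\rho(\nu)\le\rho(\mu)e^{(\phi(\nu)-\phi(\mu))/\zeta}$ and $\phi'(\nu)\le\zeta^{-2}\phi'(\mu)$. In particular $\sigma\lesssim1$, and $\rho\lesssim1$ on $[0,1]$.*

*(b) For $0\le\nu\le1$, one has $|q(j\nu)|\lesssim M$.*

*(c) If every root has modulus greater than one, then $M\lesssim1$. Otherwise $\rho(\nu)\lesssim\kappa^{-n/2}/(M\nu)$ for all $\nu\ge1$.*

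**Theorem 2.** *(1) If $1/\sqrt2\le\zeta\le1$, then $E_n(\zeta)=1$ for all $n\ge3$.*

*(2) If $0<\zeta<1/\sqrt2$, there are $c_\zeta,C_\zeta>0$ such that, for all $n\ge3$,*
$$c_\zeta\,n\,\kappa^{n/4}\le E_n(\zeta)\le C_\zeta\,n\,\kappa^{n/4}.$$

*Both statements remain true if the infimum is taken over $\mathcal H_n$ in place of $\overline{\mathcal H}_n$.*

*Proof.* Item (1) follows from Lemma 1(b) and Theorem 1. For item (2), put $\theta=n\kappa^{n/4}$, and note that $\theta\lesssim1$. We prove the upper bound with gains in $\overline{\mathcal H}_n$, and the lower bound for gains in $\mathcal H_n$.

*Upper bound.* For small $\varepsilon>0$, take
$$f(s)=(1+2\zeta s+s^2)^d(1+s)^{n-1-2d},\qquad p(s)=(1+s/\varepsilon)f(s).$$
The polynomial $\varepsilon q=f+\varepsilon(f-1)/s$ is monic and tends to $f$ as $\varepsilon\to0$. These gains therefore lie in $\overline{\mathcal H}_n$. Since $E_n\le1$, it suffices to treat large $n$.

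Let $\chi$ be the phase of $f(j\nu)$. Its derivative is $\sum_a|\operatorname{Re}a|/|j\nu-a|^2$, summed over the roots of $f$, all of which have modulus one. Thus $\chi'\le n/\zeta$ everywhere, and $\chi'\ge(n-1)\zeta/9$ on $[0,2]$.

At each crossover of $p$ we have $\chi\ge\pi/2$, so $\nu_k\ge\pi\zeta/(2n)$. On that half-line, $\rho\to0$ uniformly as $\varepsilon\to0$. By (5),
$$\liminf_{\varepsilon\to0}\Omega_s\ge\frac{\pi\zeta}{2n}.\tag{15}$$

For large $n$, the lower bound on $\chi'$ gives $\mu\in(0,2]$, within $O(1/n)$ of $\sqrt{1-2\zeta^2}$, at which $f(j\mu)$ is real and negative. At this frequency
$$|f(j\mu)|\le\sqrt5\,\big(\kappa+O(1/n)\big)^d\lesssim\kappa^{n/2}.$$
Let $Z=1/G=s+1/q$. For fixed $n$ and $\varepsilon\to0$,
$$Z(0)=\varepsilon+O(\varepsilon^2),\qquad Z(j\mu)=j\mu+\frac{\varepsilon}{f(j\mu)}+O(\varepsilon^2).$$
We can therefore define $l>0$ by $l^2=-\operatorname{Re}Z(j\mu)/Z(0)$, and $l^2\to1/|f(j\mu)|$. The signals
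$$\tilde b=(e^{j\mu t},\ l),\qquad u=(Z(j\mu)e^{j\mu t},\ Z(0)l)$$
are orthogonal and have constant lengths, and $\tilde b$ is the steady-state response to $u$. The associated $\omega$ precesses uniformly about the vertical axis, so it is a coning motion. By Lemma 2(b),
$$\limsup_{\varepsilon\to0}\Omega_*^2\le\frac{\mu^2}{1+1/|f(j\mu)|}\lesssim\kappa^{n/2}.$$
Together with (15), this gives $E_n\lesssim\theta$.

*Lower bound.* Normalize $\nu_1=1$, so that $\Omega_s<1$, and use the notation of Lemma 3. We first show that
$$|G(j\nu)|\lesssim1/\Omega_s\qquad(\nu\ge1/2).\tag{16}$$
Recall that $|G|\le(1+\rho)/\nu$. On $[1/2,1]$, (16) follows from $\rho\lesssim1$. For $\nu\ge1$, let $\nu_k$ be the last crossover not exceeding $\nu$. Then $\phi(\nu)-\phi(\nu_k)\le\pi$. Lemma 3(a) and (5) give
$$\rho(\nu)\lesssim\rho(\nu_k)\le1+\nu_k|G(j\nu_k)|\le1+\nu/\Omega_s,$$
which proves (16).

Suppose first that every root has modulus greater than one. By Lemma 3, $|G|=\rho|q|\lesssim1$ on $[0,1]$, so (16) holds for all $\nu$. Lemma 2(a) with $\lambda=0$ gives $\Omega_*\gtrsim\Omega_s\gtrsim\theta\Omega_s$.

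In the other case, we claim that
$$|\operatorname{Re}G(j\nu)|\lesssim\frac{\sigma}{M\theta^2}\qquad(\nu\ge1).\tag{17}$$
Let $\Delta=\phi(\nu)-\pi$. Lemma 3(a) gives $\Delta\lesssim\sigma\nu$. If $e^{\Delta/\zeta}\le\kappa^{-n/4}$, then (1) and Lemma 3(a) give
$$|\operatorname{Re}G|\le\frac{\rho\Delta}\nu\lesssim\frac{\sigma\kappa^{-n/4}}M\lesssim\frac\sigma{M\theta^2},$$
because $n^2\kappa^{n/4}\lesssim1$. Otherwise $\Delta\gtrsim n$, so $1/\nu\lesssim\sigma/n$. Lemma 3(c) then gives
$$|\operatorname{Re}G|\le\frac\rho\nu\lesssim\frac{\kappa^{-n/2}\sigma^2}{Mn^2}\lesssim\frac\sigma{M\theta^2}.$$
This proves (17).

Take $\lambda=c_1M\theta^2/\sigma$ and $\Omega=c_2\theta\Omega_s$, with $c_1,c_2>0$ depending only on $\zeta$. Since $\operatorname{Re}G\ge0$ on $[0,1]$, (17) lets us choose $c_1$ so that $2\lambda\operatorname{Re}G\ge-1/2$ everywhere. For small $c_2$, (16) then gives $\Psi_{\lambda,\Omega}\ge0$ on $[1/2,\infty)$.

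On $[0,1]$, the product formula (2) gives $V(y)\ge(1-y)|V'(1)|=(1-y)M\sigma/2$. Hence, for $\nu\le1/2$,
$$|p|^2(\Psi_{\lambda,\Omega}-1)=2\lambda V-\Omega^2|q|^2\ge\theta^2\Big(\tfrac34c_1M^2-c_2^2|q|^2\Big).$$
By Lemma 3(b), this is nonnegative for small $c_2$. Lemma 2(a) now gives $\Omega_*\ge c_2\theta\Omega_s$. ∎

## V. Gyro-Bias Estimation up to the Speed Limit

Now let $\eta$ be unknown. For each vector, use the filter
$$\dot{\hat b}_i=-S(\omega_m-\hat\eta)\hat b_i+x_i,\qquad Q_\gamma\Big(\frac d{dt}\Big)x_i=\gamma_n(b_i-\hat b_i),\tag{18}$$
with a common $\gamma\in\mathcal M_n$. The vectors $z_i=(\tilde b_i,x_i,\dots,x_i^{(n-2)})$ are available to the filter. With $\tilde\eta=\eta-\hat\eta$, they satisfy
$$\dot z_i=(A\otimes I_3)z_i+(B\otimes I_3)\big(-S(\omega)\tilde b_i+S(\tilde\eta)\hat b_i\big).\tag{19}$$

Given $\Omega<\Omega_1$, take $X$ from (7) and (14), choose any $\Gamma=\Gamma^T\succ0$, and set
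$$\dot{\hat\eta}=\Gamma\sum_{i=1}^mS(\hat b_i)\upsilon_i,\qquad\upsilon_i=(B^TX\otimes I_3)z_i.\tag{20}$$
This adapts the Lyapunov-based update of the direct filter in [1]. The speed bound concerns the true rotation only, so $\omega_m-\hat\eta$ may initially be arbitrarily large. Write $\xi=(z_1,\dots,z_m,\tilde\eta)$.

**Theorem 3.** *Let $\gamma\in\mathcal M_n$, and let Assumptions 1 and 2 hold.*

*(1) If $\Omega<\Omega_1$, the errors of (18), (20) tend to zero from every initial condition. More precisely, for each $r>0$ there are $D,a>0$, independent of the motion, such that*
$$|\xi(t)|\le De^{-at}|\xi(0)|\qquad\text{whenever }|\xi(0)|\le r.\tag{21}$$

*(2) Let $m=2$, and let the body spin steadily at the rate $\Omega_1$ about the normal to $b_1,b_2$. Then no rule for generating $\hat\eta(\cdot)$ in (18) achieves (21), for any $r,D,a>0$.*

*Proof.* (1) Let
$$\mathcal V=\sum_iz_i^T(X\otimes I_3)z_i+\tilde\eta^T\Gamma^{-1}\tilde\eta.$$
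The bias terms in $\dot{\mathcal V}$ cancel, because $\upsilon_i^TS(\tilde\eta)\hat b_i=\tilde\eta^TS(\hat b_i)\upsilon_i$. By (8), $\dot{\mathcal V}\le-\delta\sum_i|z_i|^2$. Solutions are therefore global, and bounded uniformly in the motion when $|\xi(0)|\le r$.

Along these solutions,
$$\dot{\tilde b}_i=S(\tilde\eta)b_i+O(|z_i|),\qquad\dot{\tilde\eta}=O\Big(\sum_i|z_i|\Big),\qquad\dot b_i=O(1).$$
Assumption 2 gives $\sum_i|S(\tilde\eta)b_i|^2\ge2c|\tilde\eta|^2$, with $c>0$ independent of the attitude. Put $Y=-\sum_i\tilde b_i^TS(\tilde\eta)b_i$. Young's inequality yields
$$\dot Y\le-c|\tilde\eta|^2+C\sum_i|z_i|^2,$$
where $C$ depends on $r$ but not on the motion. For small $\varepsilon>0$, the function $\mathcal V+\varepsilon Y$ is comparable to $|\xi|^2$, and its derivative is at most a negative multiple of $|\xi|^2$. This proves (21).

(2) Choose axes so that $\omega=(0,0,\Omega_1)$. Then $b_i=(\beta_ie^{-j\Omega_1t},0)$ with $\beta_i\ne0$. The horizontal part of $S(\tilde\eta)\hat b_i$ is $j\tilde\eta_3\beta_ie^{-j\Omega_1t}+O(|\xi|^2)$.

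Let $z_i^h\in\mathbb C^n$ be the horizontal part of $z_i$, and put $z^h=\beta_2z_1^h-\beta_1z_2^h$. The terms linear in $\tilde\eta$ cancel in this combination, and (19) gives
$$\dot z^h=(A-j\Omega_1BB^T)z^h+O(|\xi|^2).$$
This matrix has the eigenvalue $-j\nu_1$. Applying a left eigenvector gives a nonzero linear functional $\ell$ of $\xi$ with
$$\dot\ell=-j\nu_1\ell+O(|\xi|^2).$$
If (21) held, integrating $\frac d{dt}(e^{j\nu_1t}\ell)$ over $[0,\infty)$ would give $|\ell(\xi(0))|=O(|\xi(0)|^2)$ for all small $\xi(0)$. This is impossible for a nonzero linear functional. ∎

**Remark 2.** These limits belong to the architecture (3). They do not conflict with the convergence results of [1], which concern the direct filter and the modified passive filter. For an unbiased gyro, one can also remove the limit by adding a rotation term $-S(\omega)$ to each of the $n-1$ compensator states. The error system is then time-invariant in the inertial frame.

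## VI. Examples

The binomial polynomial $(s+\alpha)^n$ is used in [1] to show that $\overline{\mathcal H}_n$ is nonempty. For it, $\nu_1=\alpha\tan(\pi/n)$ and $\rho(\nu_1)=\cos^n(\pi/n)$. Theorem 1 gives
$$\Omega_*=\frac{\alpha\tan(\pi/n)}{1+\cos^n(\pi/n)}.$$
For $n=4$ and $\alpha=1$ rad/s, the limit is $0.8$ rad/s, about $46^\circ$/s. Here (14) gives $\lambda=14/5$, and the certificate can be checked by hand:
$$|p|^2\Psi_{14/5,\,4/5}=\tfrac1{25}(y-1)^2(25y^2+134y+329).$$

Formula (10) gives the following exact limits.

| Design | $n=3$ | $n=4$ |
|---|---|---|
| Binomial, $\alpha=1$ | $8\sqrt3/9$ | $4/5$ |
| Butterworth, unit cutoff | $3\sqrt2/4$ | $2-\sqrt2$ |
| Bessel, unit delay | $5\sqrt{15}/6$ | $\frac{49}{69}\sqrt{21/2}$ |

A decreasing gain curve is not enough for (10). For $P_\gamma=s^3+\frac34s^2+s+\frac18$, the polynomial
$$|P_\gamma(j\nu)|^2=y^3-\tfrac{23}{16}y^2+\tfrac{13}{16}y+\tfrac1{64}$$
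is increasing, and $\Omega_s=5/6$. With the multiplier of Proposition 1,
$$|P_\gamma|^2\Psi_{\lambda,\Omega_s}=(y-1)^2\big(y-\tfrac{19}{144}\big).$$
This is negative near zero, so $\Omega_*<5/6$.

## VII. Conclusions

The passive filter (3) has a finite speed limit in every order $n\ge3$. On the class $\mathcal M_n$, this limit can be read from one point of the Bode plot, it is attained by a steady spin, and it is preserved when a constant gyro bias is estimated. The value $1/\sqrt2$ is the smallest damping bound under which steady spin is the worst motion in all orders. Under any smaller bound, a steady-spin test can overestimate the safe speed by a factor exponential in $n$, whose order is given by Theorem 2. For individual gains that fail the test of Proposition 1, we have obtained bounds on $\Omega_*$ but not its exact value. Measurement noise has not been considered.

## Appendix

### Proof of Lemma 1

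(a) Summing over the roots of $p$ gives $\phi'(\nu)=\sum_a|\operatorname{Re}a|/|j\nu-a|^2>0$, and $\phi(\infty)=n\pi/2$. There are therefore exactly $d$ crossovers. Their squares are zeros of $V$, which has degree $d$ and satisfies $V(0)=\gamma_{n-1}/\gamma_n>0$. This proves the product formula.

Since $\deg U\le d+1$ and $U(0)=1$, the partial fraction expansion has the stated form. The identity $U/(yV)=\cot\phi/\nu$ shows that the residue at $y_k$ is $w_k=2/\phi'(\nu_k)>0$.

(b) If $\gamma\in\mathcal M_n$, then $|H(j\nu)|<1$ for $\nu\ne0$. By the maximum principle, $H\ne1$ in the closed right half-plane except at zero. Since $Q_\gamma(0)=\gamma_{n-1}>0$, the polynomial $Q_\gamma$ is Hurwitz.

A real root contributes a factor $1+\tau^2y$ to $|p(j\nu)|^2$. A pair with damping ratio $\zeta'$ contributes
$$1+(4\zeta'^2-2)\tau^2y+\tau^4y^2,\tag{22}$$
whose coefficients are nonnegative when $\zeta'\ge1/\sqrt2$. Up to scaling, the Butterworth polynomial has $|P_\gamma|^2=1+y^n$. For the Bessel polynomial, the sum-of-squares formula for spherical Bessel functions [12] gives
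$$|P_\gamma(j\nu)|^2=\sum_{k=0}^n\frac{(2k)!\,(n+k)!}{4^k\,(k!)^2\,(n-k)!}\,y^{n-k}.\qquad∎$$

### Proof of Lemma 3

For a root $a$, put $\alpha=-\operatorname{Re}a\ge\zeta|a|$ and $\psi_a(\nu)=\arg(j\nu-a)$. For $\nu\ge0$, this angle increases within $[-\arccos\zeta,\pi/2)$. Moreover,
$$\phi=\sum_a\psi_a,\qquad\psi_a'=\frac\alpha{|j\nu-a|^2},\qquad|j\nu-a|=\frac\alpha{\cos\psi_a}.$$
We also have $|j\nu-a|\ge\zeta\nu$, because the distance from $j\nu$ to the line through $0$ and $a$ is $\nu\alpha/|a|$.

(a) On this range of angles, $-\tan\psi\le1/\zeta$, and $\cos\psi\ge\zeta$ when $\psi\le0$. Hence, for $0\le\mu\le\nu$,
$$\frac{|j\mu-a|}{|j\nu-a|}=\frac{\cos\psi_a(\nu)}{\cos\psi_a(\mu)}\le\min\Big\{\frac1\zeta,\ e^{(\psi_a(\nu)-\psi_a(\mu))/\zeta}\Big\}.\tag{23}$$
Multiplying the second bound over the roots gives the estimate for $\rho$. The first bound gives $\psi_a'(\nu)\le\zeta^{-2}\psi_a'(\mu)$, and hence the estimate for $\phi'$. Finally, $\rho(0)=1$ and $\pi=\int_0^1\phi'\ge\zeta^2\sigma$.

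(b) The angle $\psi_a(1)-\psi_a(0)$ is at least its sine, which equals $\alpha/(|a|\,|j-a|)\ge\zeta/|j-a|$. These angles add up to $\pi$, so
$$\sum_a\frac1{|j-a|}\le\frac\pi\zeta.\tag{24}$$
Differentiate $p(s)=\prod_a(1-s/a)$, and apply (23) to the undifferentiated factors. For $0\le\mu\le1$ this gives
$$|p'(j\mu)|\le e^{\pi/\zeta}M\sum_a\frac1{|j-a|}\lesssim M.$$
The claim follows because $q(j\nu)=\int_0^1p'(jt\nu)\,dt$.

(c) If all roots have modulus greater than one, then $1/|a|\le2/|j-a|$. By (24), $M\le\exp\sum_a1/|a|\lesssim1$.

Otherwise, fix a root $a_0$ with $|a_0|\le1$. For $\nu\ge1$,
$$M\rho(\nu)=\prod_a\frac{|j-a|}{|j\nu-a|}.$$
The root $a_0$ contributes at most $2/(\zeta\nu)$. If it is not real, its conjugate contributes at most $1/\zeta$. Every other real root contributes at most one.

For any other conjugate pair, let $N(y)$ be the polynomial (22). It is convex, with $N(0)=1$ and $N\ge\kappa^2$ on $[0,\infty)$. Thus $N(1)\le\max\{1,N(\nu^2)\}\le N(\nu^2)/\kappa^2$, and the pair contributes at most $1/\kappa$. There are at most $n/2$ pairs. ∎
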